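\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Prb}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\OU}{\mathsf{N}}
\newcommand{\one}{\mathbf{1}}

\title{How Much Latent Confounding Is Needed\\ to Replace Latent Selection?}
\author{Claude}
\date{Autonomous unpublished manuscript}

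\begin{document}
\maketitle

\begin{abstract}
The conditioning operation of Chen, Zoeter and Mooij removes latent selection from a structural causal model (SCM) and keeps all joint laws of potential outcomes in the selected population. Its price is confounding: $n$ variables may acquire a common exogenous parent and a complete bidirected graph. We ask how much of this price any simple SCM must pay to approximate those laws in total variation, when selection keeps a fixed fraction $p$ of the population. We construct selections of $n$ fair coins for which every simple SCM with $o(n/\log n)$ children per exogenous variable has error at least $1-p-o(1)$. Ignoring the selection does as well. Conversely, suppose that the original model is unconfounded and that its noise variables take finitely many values, with probabilities bounded below. Then every selection can be reproduced to any fixed accuracy with $O(n\log\log n/\sqrt{\log n})$ children per exogenous variable. For these models, the worst-case saving is therefore polylogarithmic. We also determine how many bidirected edges can be removed. For $p\le 1/2$, small error $\varepsilon$ and large $n$, the removable fraction in the worst unconfounded model is $\varepsilon^2/\log(1/p)$, up to a factor $O(\log(1/\varepsilon))$.
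\end{abstract}

\section{Introduction}

A filtered population can show dependencies that no causal mechanism put there. \citet{CZM} proved that such a population is nevertheless described by an ordinary SCM in the sense of \citet{Bongers}. Their conditioning operation converts selection into dependence on shared exogenous variables. This article studies how much sharing the conversion requires.

\subsection{Motivation}

The conditioning operation finds the finest partition of the exogenous variables whose blocks stay independent after selection, and merges each block into one variable. Its graphical counterpart places a bidirected clique on the ancestors of the selection node and their siblings. Both steps have a cost. Missing bidirected edges are what give independence relations, and exogenous variables with few children give inequality constraints \citep{Evans,WSF}.

The finest partition is optimal among regroupings of the given exogenous variables. A modeler, however, is free to introduce new ones, and may accept a small error.

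\paragraph{Motivating questions.} Suppose that selection keeps at least a fixed fraction of the population.
\begin{enumerate}
\item[Q1] Must some exogenous variable have many children, whatever SCM is used?
\item[Q2] Can an exogenous variable that reaches a constant fraction of the nodes always be avoided?
\item[Q3] How many edges of the bidirected clique can be removed?
\end{enumerate}
The lower bound on the selected fraction matters. Selecting $n$ fair coins to be all equal forces a common ancestor of all of them \citep{SA}, but keeps only a fraction $2^{1-n}$.

\paragraph{A motivating example.} New exogenous variables can help a great deal.

\begin{example}[Parity]\label{ex:parity}
Let $X_i=Y_i$ for $n\ge3$ independent fair signs $Y_i$, and select on the latent event $Y_1\cdots Y_n=1$. The finest partition has one block. The conditioned SCM therefore has an exogenous variable with $n$ children, and $\binom n2$ bidirected edges. Now take independent fair signs $U_i$, indexed cyclically, and put $X_i=U_iU_{i+1}$. This classical sampler \citep[see][]{Viola} gives the same potential-outcome laws. It has two children per exogenous variable and $n$ bidirected edges.
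\end{example}

\subsection{Our contribution}

Call the largest number of children of an exogenous variable the \emph{fan-out} of an SCM. We measure error by total variation between joint laws of potential outcomes, the quantities that conditioning preserves exactly. Let $p$ be a fixed lower bound on the probability of selection.
\begin{enumerate}
\item[(i)] There are selections of $n$ fair coins for which fan-out $o(n/\log n)$ forces error $1-p-o(1)$ (Theorem~\ref{thm:lower}). This error is the largest that could be forced. When the coins are observed directly, the order $n/\log n$ is also exact for these selections.
\item[(ii)] For unconfounded models with finite noise whose probabilities are bounded below, fan-out $O(n\log\log n/\sqrt{\log n})$ suffices for every selection and every fixed positive error (Theorem~\ref{thm:upper}).
\item[(iii)] For $p\le1/2$, small error $\varepsilon$ and large $n$, every unconfounded model allows the removal of a fraction $\Omega(\varepsilon^2/\log(1/p))$ of the bidirected edges. Some allow only $O(\varepsilon^2\log(1/\varepsilon)/\log(1/p))$ (Theorem~\ref{thm:edges}).
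\end{enumerate}
Both lower bounds hold on every causal graph with a childless selection node whose conditioning clique has $n$ nodes. The competing SCM may have arbitrary exogenous variables, new directed edges and cycles, provided that it is simple.

\subsection{Connections to related work}

\citet{CZM} observe that their conditioned graph is attained by some conditioned SCM, and their Appendix~D discusses coarser ways of merging. These statements concern their own construction. \citet{Carey} characterize which graphs with latent and selected nodes can be distinguished by experiments that also record natural values. Their classification is exact and places no quantitative restriction on the probability of selection.

\citet{Evans} showed that one latent variable with many children cannot in general be replaced by pairwise latent variables. Common ancestors can be certified by entropy inequalities \citep{SA}, by the inequality of \citet{Finner}, or by inflation \citep{WSF}. The standard witness is a set of perfectly correlated bits. If it is produced by selection of probability $p$ from fair coins, it certifies fan-out at most $1+\log_2(1/p)$. Our bound is nearly linear in $n$ at constant $p$.

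Functions of independent variables with fan-out $k$ are known as read-$k$ families, and we use their tail bound \citep{GLSS}. Sampling lower bounds such as those of \citet{Viola} and \citet{KOW} restrict the number of inputs of each output. Here that number is unrestricted. For the upper bound we use the transport inequality of \citet{Talagrand}, with the remainder term supplied by the argument of \citet{CE}.

\subsection{Outline}

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:theory} states the results and their limitations, and Section~\ref{sec:app} gives two applications. Section~\ref{sec:disc} lists open questions. The proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries and notation}\label{sec:pre}

An SCM has finitely many endogenous variables, finitely many independent exogenous variables, standard measurable state spaces and measurable mechanisms. It is \emph{simple} if the equations of every set of endogenous variables have an essentially unique solution in terms of the remaining variables. Acyclic SCMs are simple. In a simple SCM, each intervention $\mathrm{do}(X_T=x_T)$ defines potential outcomes $X(x_T)$ as functions of the exogenous variables. We use versions of the mechanisms that depend only on their parents \citep[Section~2]{Bongers}. The graph $G(M)$ has a bidirected edge between two nodes when they share an exogenous parent. Such nodes are \emph{siblings}.

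\begin{assumption}
The SCM $M$ is simple, with endogenous nodes $O\cup\{s\}$. The selection node $s$ is binary and has no children. The \emph{acceptance probability} $\Prb_M(X_s=1)$ is positive.
\end{assumption}

Any selection event can be put in this form by adding its indicator as a new node. For a directed mixed graph $G$ with a childless node $s$, let $\Cl(G)$ consist of the ancestors of $s$ (including $s$) and their siblings, with $s$ then removed. The conditioned graph of \citet{CZM} has a bidirected clique on $\Cl(G)$. The \emph{star} is the graph whose only edges are $i\leftrightarrow s$ for $i\in O$. It describes selection acting purely on latent variables.

\begin{definition}[Abstraction and error]
An \emph{abstraction} of $M$ is a simple SCM $\widetilde M$ with endogenous nodes $O$ and the same state spaces on $O$. Its \emph{error} is
\[
\err(\widetilde M)=\sup\ \TV\Big(\Prb_{\widetilde M}\big(\{X_O(x_{T_a})\}_a\big),\ \Prb_M\big(\{X_O(x_{T_a})\}_a\mid X_s=1\big)\Big),
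\]
where the supremum is over finite lists of interventions with targets $T_a\subseteq O$. Its \emph{fan-out} is the largest number of children of an exogenous node.
\end{definition}

The conditioned SCM has error zero \citep[Main result~I]{CZM}. Deleting $s$ and ignoring the selection gives error at most $1-\Prb_M(X_s=1)$.

\begin{definition}[Unconfounded and balanced models]
We call $M$ \emph{unconfounded} if every exogenous node has at most one child in $O$; it may also be a parent of $s$. The \emph{noise} $Y_i$ of $i\in O$ is then the tuple of its exogenous parents. An unconfounded model is \emph{$\alpha$-balanced} if each $Y_i$ takes finitely many values, each with probability at least $\alpha$.
\end{definition}

We write $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown.

\section{Theory}\label{sec:theory}

\subsection{Reduction to networks}

\begin{definition}[Network]
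A \emph{network} on $[n]$ consists of finitely many independent \emph{sources} $U_e$, sets $\Ch(e)\subseteq[n]$, and outputs $Y_i=\phi_i(U_e:i\in\Ch(e))$. Its fan-out is $\max_e|\Ch(e)|$. Two nodes are \emph{linked} if some $\Ch(e)$ contains both.
\end{definition}

\begin{lemma}[Abstractions and networks]\label{lem:reduce}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\Cl(G)=[n]$. Let $Y_1,\dots,Y_n$ be independent finite random variables, and let $\mu$ be their law given an event $Y\in\mathcal S$ of positive probability. There is an acyclic finite SCM $M$ with exogenous variables $Y$, with $G(M)\subseteq G$ and with $\{X_s=1\}=\{Y\in\mathcal S\}$, which has the following property. Every abstraction $\widetilde M$ yields a network of no larger fan-out, whose linked pairs are bidirected edges of $\widetilde M$, and whose law $\nu$ satisfies $\TV(\nu,\mu)\le\err(\widetilde M)$. If $G$ is the star, then $M$ is unconfounded and $X_i=Y_i$.
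\item[(b)] Let $M$ be unconfounded with $O=[n]$. Let $\pi$ be the law of its noise $Y$, and $\mu$ the law of $Y$ given $X_s=1$. Every network with law $\nu\ll\pi$ yields an abstraction with error at most $\TV(\nu,\mu)$. It has no larger fan-out, no new directed edges, and bidirected edges only between linked pairs.
\end{enumerate}
\end{lemma}

\subsection{Merging of exogenous variables}

Our first result answers Q1.

\begin{theorem}[Main result I: nearly linear fan-out is necessary]\label{thm:lower}
Fix $p\in(0,1)$. Let $G_n$ be directed mixed graphs with a childless node $s$ and $|\Cl(G_n)|=n$. For all large $n$ there are acyclic finite SCMs $M_n$ with $G(M_n)\subseteq G_n$, whose exogenous variables are $n$ fair coins, and whose acceptance probabilities are at least $p$ and tend to $p$, such that the following hold.
\begin{enumerate}
\item[(a)] Every sequence of abstractions $\widetilde M_n$ with fan-out $o(n/\log n)$ satisfies
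\[
\liminf_{n\to\infty}\err(\widetilde M_n)\ge1-p.
\]
\item[(b)] If the $G_n$ are stars and $k_n\log n/n\to\infty$, then there are abstractions with fan-out at most $k_n$ and error tending to zero.
\end{enumerate}
\end{theorem}

The selection thresholds a sum of $n^{10}$ randomly chosen parities, each of about $\log n$ coins. A network can control any one of these parities, as in Example~\ref{ex:parity}. We show that a network of small fan-out cannot control enough of them at once, even if it is designed for the chosen parities. If it matches the means of the coins, then after discarding a negligible fraction of the parities their sum is asymptotically standard normal, just as it is without selection.

The next result answers Q2 for balanced models.

\begin{theorem}[Main result II: sublinear fan-out is sufficient]\label{thm:upper}
For $p,\varepsilon,\alpha\in(0,1)$ there is a constant $C$ with the following property. Every unconfounded $\alpha$-balanced SCM with $|O|=n\ge3$ and acceptance probability at least $p$ has an abstraction with error at most $\varepsilon$, no new directed edges, and fan-out at most
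\[
C\,\frac{n\log\log n}{\sqrt{\log n}}.
\]
\end{theorem}

Nothing is assumed about the form of the selection mechanism. The proof expresses the noise through Gaussian variables and transports their law to a smoothed version of the selected law. Each node sees a noisy copy of the whole Gaussian vector, from which it forms an unbiased estimate of its own displacement. The sources are arranged so that the estimation errors are conditionally independent. Together they are then nearly invisible in total variation.

\begin{corollary}\label{cor:fanout}
Fix $p\in(0,1)$, $0<\varepsilon<1-p$ and $0<\alpha\le1/2$. Let $F(n)$ be the least fan-out that achieves error $\varepsilon$ for all unconfounded $\alpha$-balanced SCMs with $|O|=n$ and acceptance probability at least $p$. There are constants $c,C>0$ such that, for all large $n$,
\[
c\,\frac{n}{\log n}\le F(n)\le C\,\frac{n\log\log n}{\sqrt{\log n}}.
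\]
\end{corollary}

\subsection{Bidirected edges}

Small fan-out is compatible with a complete bidirected graph, so Q3 needs a separate argument.

\begin{theorem}[Main result III: the removable fraction of edges]\label{thm:edges}
Let $0<p\le1/2$, $0<\varepsilon\le1/100$, $L=\log(1/p)$ and $n\ge2L/\varepsilon^2$.
\begin{enumerate}
\item[(a)] Every unconfounded SCM with $|O|=n$ and acceptance probability at least $p$ has an abstraction with error at most $\varepsilon$ and no new directed edges, in which at least a fraction $\varepsilon^2/(4L)$ of the pairs have no bidirected edge.
\item[(b)] Let $G$ have a childless node $s$ and $|\Cl(G)|=n$. There is an acyclic finite SCM $M$ with $G(M)\subseteq G$ and acceptance probability at least $p$ such that, in every abstraction with error at most $\varepsilon$, the fraction of pairs in $\Cl(G)$ without a bidirected edge is at most
\[
14400\,\frac{\varepsilon^2\log(1/\varepsilon)}{L}.
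\]
If $G$ is the star, then $M$ is unconfounded.
\end{enumerate}
\end{theorem}

\subsection{Caveats on interpretation}

As in the conditioning operation, the population is selected first and intervened on afterwards. For the star the order is immaterial, because no observed node is an ancestor of $s$.

The lower bounds use the joint law of potential outcomes under different interventions. For the star and an abstraction without directed edges, the observational law alone gives the same bounds. We make no claim about models that add directed edges and match only single interventional distributions.

The selection in Theorem~\ref{thm:lower} is obtained by a random choice. The state spaces in Theorem~\ref{thm:edges}(b) grow with $n$. The construction in Theorem~\ref{thm:upper} uses very many exogenous variables and is not an efficient algorithm.

\section{Applications}\label{sec:app}

\begin{example}[One latent variable per bidirected edge]
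A mixed graph is often turned into a model by giving each bidirected edge its own independent latent variable. Such a model has fan-out at most two. By Theorem~\ref{thm:lower}, this reading of the conditioned graph can have error $1-p-o(1)$, although all bidirected edges are present and the latent state spaces are unrestricted. The same holds for latent variables with $n^{0.99}$ children.
\end{example}

Familiar selection rules can be much cheaper than the worst case.

\begin{proposition}[Truncation of a weighted sum]\label{prop:threshold}
For $p,\varepsilon\in(0,1)$ there are $c,C>0$ with the following property. Let $M$ be unconfounded, with fair signs $Y_1,\dots,Y_n$ as its noise. Suppose that selection is on an event $\sum_ia_iY_i\ge t$ of probability at least $p$. Then $M$ has an abstraction with error at most $\varepsilon$ and fan-out at most $Cn^{1-c}$.
\end{proposition}

\section{Discussion}\label{sec:disc}

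In the worst case the conditioning operation is close to optimal, even against approximate models with entirely new exogenous variables. At small error, almost all of its bidirected edges are needed. For balanced unconfounded models, its merged variable can be replaced by variables that each reach a vanishing fraction of the nodes, but that fraction can only be made polylogarithmically small.

Three questions remain open. The power of $\log n$ in Corollary~\ref{cor:fanout} lies between $1/2$ and $1$, and we do not know its value. We do not know whether sublinear fan-out always suffices for continuous or unbalanced noise. Finally, the two parts of Theorem~\ref{thm:edges} differ by a factor of order $\log(1/\varepsilon)$.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Networks}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
(a) Each ancestor $i\ne s$ of $s$ chooses a child that is one step closer to $s$. Each other node $i\in\Cl(G)$ chooses a sibling among the ancestors of $s$, possibly $s$ itself. For a node of the second kind, put $X_i=Y_i$ and make $Y_i$ a parent of the chosen sibling too. For a node of the first kind, let $X_i$ be the tuple consisting of $Y_i$, the values $X_j$ of the ancestors that chose $i$, and the values $Y_j$ of the siblings that chose $i$. The node $s$ then receives every $Y_i$, and we put $X_s=\one\{Y\in\mathcal S\}$. All remaining nodes are constant.

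Fix a configuration $x^\circ$ of $O$. In $M$, the first coordinate of $X_i(x^\circ_{O\setminus\{i\}})$ is $Y_i$. In $\widetilde M$, this potential outcome is the unique solution of the equation for $i$ with all other endogenous values fixed. It is therefore almost surely a function of the exogenous parents of $i$. The first coordinates of these $n$ potential outcomes form the required network.

(b) Since $s$ has no children, all potential outcomes on $O$ are functions of $Y$. Delete $s$ and substitute $\phi_i(U)$ for $Y_i$ in the mechanism of $i$. Since $\nu\ll\pi$, the old solution functions remain essentially unique solutions. The new model is thus simple, and its potential outcomes are the same functions of $Y$. Applying a function does not increase total variation.
\end{proof}

All our constructions let a set of nodes complete a partial sample.

\begin{lemma}[Completion]\label{lem:complete}
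Let $\mu\ll\pi$, where $\pi$ is a product law on $[n]$, and let $C\subseteq[n]$. A network on $C^c$ with fan-out $k$ and law $\nu_0\ll\pi_{C^c}$ extends to a network on $[n]$ with fan-out at most $k+|C|$, no new links within $C^c$, and a law $\nu\ll\pi$ such that $\TV(\nu,\mu)\le\TV(\nu_0,\mu_{C^c})$.
\end{lemma}

\begin{proof}
Add $C$ to every $\Ch(e)$, so that the nodes of $C$ can compute $Y_{C^c}$. With one further source, shared by $C$, they sample from $\mu(Y_C\mid Y_{C^c})$. Where the marginal density vanishes, they use $\pi_C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use two known results.
\begin{itemize}
\item \citep{GLSS} If a network of fan-out $k$ has outputs $I_1,\dots,I_n\in\{0,1\}$, then $\Prb(\sum_iI_i\ge\E\sum_iI_i+tn)\le\exp(-2t^2n/k)$ for $t>0$.
\item \citep{ER} Every family of more than $j!\,(R-1)^j$ sets of size $j$ contains a \emph{sunflower} of $R$ sets, that is, $R$ distinct sets whose pairwise intersections all coincide.
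\end{itemize}

Consider a network of fan-out at most $k$ with outputs in $\{\pm1\}$. Number the sources and let $\mathcal F_e$ be generated by the first $e$ of them. Put $b_i=\E Y_i$ and
\begin{gather*}
\Delta_{i,e}=\E[Y_i\mid\mathcal F_e]-\E[Y_i\mid\mathcal F_{e-1}],\qquad
V_{i,e}=\Delta_{i,e}^2+\E[\Delta_{i,e}^2\mid\mathcal F_{e-1}],\\
u(i,i')=\sum_{e:\,i'\in\Ch(e)}V_{i,e}\quad(i'\ne i).
\end{gather*}
Thus $u(i,i')$ measures how much of $Y_i$ is decided by sources that $i'$ sees. These variables depend only on the sources of $i$, and $\Delta_{i,e}=0$ unless $i\in\Ch(e)$. Orthogonality of martingale differences gives $\sum_e\E\Delta_{i,e}^2\le1$. With Cauchy--Schwarz it follows that, for any signs $c_i$,
\begin{equation}\label{eq:basic}
\sum_{i\ne i'}\E u(i,i')\le2kn,\qquad \mathrm{Var}\Big(\sum_ic_iY_i\Big)\le kn.
\end{equation}

\begin{lemma}[Decay of parities]\label{lem:decay}
Let $0<\eta<1/2$, $\theta=\eta^2/(4\log(1/\eta))$ and $A\subseteq[n]$. Call $i\in A$ \emph{free} if $|b_i|\le\eta$ and $\sum_{i'\in A\setminus\{i\}}u(i,i')\le\theta$. For every integer $g\ge1$,
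\[
\Big|\E\prod_{i\in A}Y_i\Big|\le6^{|A|}\,\Prb(\text{fewer than $2g$ nodes of $A$ are free})+2\cdot12^{|A|}(2\eta)^g.
\]
\end{lemma}

\begin{proof}
Put $n_e=|A\cap\Ch(e)|$ and call $e$ \emph{shared} if $n_e\ge2$. Let $\mathcal H$ be generated by the shared sources. For $i\in A$, let $\sigma_i(t)$ be the sum of $\Delta_{i,e}$ over shared $e\le t$. Let $B_i$ be the event that $|\sigma_i(t)|>\eta$ for some $t$. Let $\tau_i$ be the first such $t$, or the last source if there is none. Then
\[
Y_i=b_i+\sigma_i(\tau_i)+\sum_{e\text{ not shared}}\one\{\tau_i\ge e\}\Delta_{i,e}+\big(Y_i-\E[Y_i\mid\mathcal F_{\tau_i}]\big).
\]
Each term of the sum has mean zero given all sources other than $U_e$, and hence given $\mathcal H$. Also $|\sigma_i(\tau_i)|\le\eta+2\cdot\one_{B_i}$, and the last term has absolute value at most $2\cdot\one_{B_i}$. So $|\E[Y_i\mid\mathcal H]|\le|b_i|+\eta+4\Prb(B_i\mid\mathcal H)$. The pairs $(Y_i,\one_{B_i})$, $i\in A$, are independent given $\mathcal H$. Therefore
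\begin{equation}\label{eq:product}
\Big|\E\prod_{i\in A}Y_i\Big|\le\E\prod_{i\in A}\big(|b_i|+\eta+4\cdot\one_{B_i}\big).
\end{equation}

We claim that for each $I\subseteq A$ of size $g$,
\begin{equation}\label{eq:joint}
\Prb(\text{every $i\in I$ is free and $B_i$ occurs})\le(2\eta)^g.
\end{equation}
As in \citet{BT}, the inequality $\exp(x-x^2/2)\le1+x+x^2/2$ shows that $\E\exp(\xi-\xi^2/2-\E\xi^2/2)\le1$ for centered $\xi$. Fix signs $c_i$ and $\lambda=\eta/(2\theta)$, and consider
\[
\prod_{e\text{ shared}}\ \prod_{i\in I\cap\Ch(e)}\exp\Big(\one\{\tau_i\ge e\}\big(\lambda c_i\Delta_{i,e}-\tfrac12n_e\lambda^2V_{i,e}\big)\Big).
\]
At step $e$ there are at most $n_e$ factors, and the $n_e$-th power of each has mean at most one given $\mathcal F_{e-1}$. By H\"older's inequality, the whole product has mean at most one. For a free node, $\sum_{e\text{ shared}}n_eV_{i,e}\le2\theta$, because $n_e\le2(n_e-1)$. So on the event in \eqref{eq:joint}, some choice of signs makes the product at least $\exp(g(\lambda\eta-\lambda^2\theta))=\eta^{-g}$. Markov's inequality and a union bound over the $2^g$ choices prove the claim.

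Every factor in \eqref{eq:product} is at most $6$. Suppose that at least $2g$ nodes are free. Either $B_i$ occurs for $g$ of them, which has probability at most $2^{|A|}(2\eta)^g$, or $g$ of the factors are at most $2\eta$. The lemma follows.
\end{proof}

We now choose the parities. Put $d=\lceil\log n\rceil$ and $m=n^{10}$. Given words $z^1,\dots,z^m\in[n]^d$ and $J\subseteq[m]$, let $z^J$ be the concatenation of the words indexed by $J$. A \emph{table} is a map $w:[n]^2\to\{0,\dots,n\}$. The \emph{shadow} of a word $z$ is
\[
\Sh_w(z)=\Big\{i\in[n]:\sum_tw(i,z_t)\ge n/2\Big\}.
\]
A position $t$ of $z$ is \emph{loaded} if $\sum_{t'\ne t}w(z_t,z_{t'})\ge n$. Put $\gamma_j=\exp(-40j-8)$. We say that $w$ \emph{covers} a set $J$ of size $j$ if $|\Sh_w(z^J)|\le\gamma_jn$ and every word $z^a$, $a\in J$, has at least $d/2$ positions that are loaded in $z^J$.

\begin{lemma}[Choice of words]\label{lem:words}
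For all large $n$ there are words $z^1,\dots,z^m$ such that
\begin{enumerate}
\item[(i)] each letter occupies at most $2md/n$ positions in total;
\item[(ii)] for every $j\ge1$, each table covers at most $j!\,n^{3j}$ sets of size $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose all letters independently and uniformly. By Chebyshev's inequality, (i) fails with probability at most $n^2/(md)$.

For (ii), fix $j$, a table, and a sunflower of $R=n^3$ sets of size $j$. In each set choose an index belonging to no other set, and condition on all words with unchosen indices. The events that the $R$ sets are covered are now independent.

Consider one set $J$ and its remaining random word. A loaded position of this word receives weight at least $n/2$ either from the other words and the earlier positions, or from the later positions. If $J$ is covered, then at least $d/4$ positions are of the same type. Fix the type and a set of $\lceil d/4\rceil$ positions, in at most $2\cdot2^d$ ways. Reveal the letters forwards for the first type and backwards for the second. At each of the fixed positions, the new letter must lie in the shadow of the letters of $z^J$ already known. That shadow is contained in $\Sh_w(z^J)$, so it must have at most $\gamma_jn$ elements. Hence $J$ is covered with conditional probability at most
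\[
2\cdot2^d\gamma_j^{d/4}\le2\,(2/e^2)^d\,m^{-j}\le m^{-j}/2.
\]
There are at most $m^{jR}$ sunflowers, $(n+1)^{n^2}$ tables and $m$ values of $j$. The probability that some table covers all sets of some such sunflower is thus at most $m(n+1)^{n^2}2^{-n^3}=o(1)$. The sunflower lemma gives (ii).
\end{proof}

Fix such words. For $y\in\{\pm1\}^n$ put
\[
\chi_a(y)=\prod_{t=1}^dy_{z^a_t},\qquad \chi_J=\prod_{a\in J}\chi_a,\qquad Q=m^{-1/2}\sum_{a=1}^m\chi_a.
\]

\begin{lemma}[Most parities behave independently]\label{lem:normal}
Consider networks with outputs in $\{\pm1\}^n$, fan-out $k=o(n/\log n)$ and $\sum_i|b_i|=o(n)$, along any sequence of $n\to\infty$. There are sets $\mathcal G\subseteq[m]$ of size $(1-o(1))m$ such that, for each fixed $j\ge1$,
\begin{equation}\label{eq:small}
\sum_{J\subseteq\mathcal G,\ |J|=j}|\E\chi_J(Y)|=o(m^{j/2}).
\end{equation}
Moreover, $Q_{\mathcal G}=m^{-1/2}\sum_{a\in\mathcal G}\chi_a(Y)$ converges in law to $\mathcal N(0,1)$. For independent fair signs one may take $\mathcal G=[m]$.
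\end{lemma}

\begin{proof}
Put $\beta=\sqrt{dk/n}=o(1)$ and $\varphi(i')=\sum_{i\ne i'}\E u(i,i')$. Let $\mathcal G$ be the set of $a$ with $\sum_t\varphi(z^a_t)\le\beta n$. By \eqref{eq:basic} and Lemma~\ref{lem:words}(i), we have $\sum_{a,t}\varphi(z^a_t)\le4mdk$. So $\mathcal G$ omits at most $4\beta m$ indices. For independent signs with one private source each, $u=0$ and it omits none.

Fix $j$, put $\eta=\frac12\exp(-56j)$, and take $\theta$ from Lemma~\ref{lem:decay}. Define a random table by
\[
w(i,i')=\begin{cases}n&\text{if $i=i'$ or $|b_i|>\eta$,}\\ \min\{n,\lceil n\,u(i,i')/\theta\rceil\}&\text{otherwise.}\end{cases}
\]
Let $J\subseteq\mathcal G$ have size $j$. For large $n$, a node $i$ in $\Sh_w(z^J)$ is a letter of $z^J$, or has $|b_i|>\eta$, or has $\sum_tu(i,z^J_t)\ge\theta/4$. By Markov's inequality,
\[
\E|\Sh_w(z^J)|\le jd+\frac1\eta\sum_i|b_i|+\frac{4j\beta n}{\theta}=o(n).
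\]
Whether $i$ lies in the shadow depends only on the sources of $i$. The tail bound therefore gives, uniformly in $J$,
\[
\Prb\big(|\Sh_w(z^J)|>\gamma_jn\big)\le\exp\big(-\gamma_j^2n/(2k)\big)=n^{-\omega(1)}.
\]

Let $A$ be the set of letters that occur an odd number of times in $z^J$, so that $\chi_J(Y)=\prod_{i\in A}Y_i$. The letter at an unloaded position occurs only once in $z^J$ and is a free node of $A$. Hence, if the shadow has at most $\gamma_jn$ elements and $J$ is not covered, then at least $d/2$ nodes of $A$ are free. Apply Lemma~\ref{lem:decay} with $g=\lfloor d/4\rfloor$. For large $n$ we have $2\cdot12^{jd}(2\eta)^g\le m^{-j}$, and so
\[
|\E\chi_J(Y)|\le6^{jd}\big(\Prb(w\text{ covers }J)+n^{-\omega(1)}\big)+m^{-j}.
\]
Lemma~\ref{lem:words}(ii) applies to every value of the random table. Summing over $J$ thus gives $O(6^{jd}n^{3j})=O(n^{4.8j})$. Since $m^{j/2}=n^{5j}$, this proves \eqref{eq:small}.

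Expand $\E Q_{\mathcal G}^r$ for fixed $r$, and group the index sequences by the set $J$ of indices of odd multiplicity. A set of size $j$ arises from at most $r!\,m^{(r-j)/2}$ sequences. By \eqref{eq:small}, the nonempty sets contribute $o(1)$. The empty set contributes the $r$-th moment of $m^{-1/2}$ times a sum of $|\mathcal G|$ independent fair signs. All moments therefore converge to those of $\mathcal N(0,1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\pi$ be uniform on $\{\pm1\}^n$, and let $t_n$ be the largest number with $\pi(Q\ge t_n)\ge p$. By Lemma~\ref{lem:normal}, $t_n$ tends to the upper $p$-quantile $t_*$ of $\mathcal N(0,1)$, and $\pi(Q\ge t_n)\to p$. Let $\mu=\pi(\,\cdot\mid Q\ge t_n)$, with density $f\le1/p$. Take $M_n$ from Lemma~\ref{lem:reduce}(a).

(a) Suppose that along a subsequence there are network laws $\nu$ of fan-out $o(n/\log n)$ with $\TV(\nu,\mu)\le1-p-c$, where $c>0$. Choose signs $c_i$ with $c_ib_i=|b_i|$. Under $\nu$, the sum $\sum_ic_iY_i$ has mean $\sum_i|b_i|$ and, by \eqref{eq:basic}, variance $o(n^2)$. Under $\mu$ its second moment is at most $n/p$. If $\sum_i|b_i|/n$ stayed away from zero along a further subsequence, Chebyshev's inequality would give $\TV(\nu,\mu)\to1$. So $\sum_i|b_i|=o(n)$.

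Take $\mathcal G$ from Lemma~\ref{lem:normal} for $\nu$. Applying \eqref{eq:small} to $\pi$ gives
\[
\E_\pi(Q-Q_{\mathcal G})^2\le\frac{m-|\mathcal G|}{m}+\frac2m\sum_{|J|=2}|\E_\pi\chi_J|=o(1).
\]
As $f\le1/p$, it follows that $\mu(Q_{\mathcal G}\ge t_*-\delta)\to1$ for every $\delta>0$. But $\nu(Q_{\mathcal G}\ge t_*-\delta)\to\Prb(\mathcal N(0,1)\ge t_*-\delta)$, and this limit is below $p+c$ for small $\delta$. This contradiction proves (a).

(b) Assume $k_n\le n$. Put each node in a random set $C$ independently with probability $\kappa=k_n/(2n)$. Then $|C|\le k_n-1$ with probability tending to one. Let $Y\sim\pi$, and let $Z$ be an independent vector of independent signs with mean $1-\kappa$. Writing $YZ$ for the coordinatewise product, Fourier expansion gives
\begin{equation}\label{eq:noise}
\E_C\big\|\E_\pi[f\mid Y_{C^c}]-1\big\|_2^2=\sum_{A\ne\emptyset}(1-\kappa)^{|A|}\hat f(A)^2=\E[f(Y)f(YZ)]-1.
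\end{equation}
Given $Z$, we have $Q(YZ)=m^{-1/2}\sum_a\chi_a(Z)\chi_a(Y)$. The moment computation in Lemma~\ref{lem:normal} is unaffected by such signs. Uniformly in $Z$, each mixed moment of $(Q(Y),Q(YZ))$ is therefore within $o(1)$ of that of a standard Gaussian pair with correlation $\rho(Z)=m^{-1}\sum_a\chi_a(Z)$.

Apply Lemma~\ref{lem:words}(ii) to the table that is $n$ on the diagonal and zero elsewhere. For all but $2n^6$ pairs $J$, at least $d/2$ letters occur exactly once in $z^J$. Hence $\E\rho(Z)^2\le o(1)+\exp(-\kappa d/2)\to0$. So $(Q(Y),Q(YZ))$ converges in law to a pair of independent standard normals, and \eqref{eq:noise} tends to zero.

We can thus choose $C$ with $|C|\le k_n-1$ and $\TV(\mu_{C^c},\pi_{C^c})\to0$. Apply Lemma~\ref{lem:complete} to independent signs on $C^c$, and then Lemma~\ref{lem:reduce}(b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

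Let $\gamma$ be the standard Gaussian law on $\mathbb R^\ell$, and let $G,\xi\sim\gamma$ be independent. The Ornstein--Uhlenbeck operator is
\[
\OU_th(x)=\E h\big(e^{-t}x+\sqrt{1-e^{-2t}}\,\xi\big).
\]
It is self-adjoint on $L^2(\gamma)$ and multiplies the Hermite component of degree $r$ by $e^{-tr}$. Put $L=\log(1/p)$ and $\Lambda=2\sqrt L+4L$. We use two known results.
\begin{itemize}
\item For two laws on $\mathbb R^\ell$ with smooth positive densities and finite second moments, there is a $C^1$ diffeomorphism that pushes the first to the second and is the gradient of a convex function \citep{Brenier,Caffarelli,CF}.
\item A polynomial $W$ of degree at most $D$ in Gaussian variables satisfies $\E W^4\le9^D(\E W^2)^2$ \citep[Chapters~9 and~11]{ODonnell}.
\end{itemize}
The next lemma follows the computation of \citet{CE}.

\begin{lemma}[Transport with a small derivative]\label{lem:transport}
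Let $h\le1/p$ be a smooth positive probability density with respect to $\gamma$. There is a $C^1$ map $v:\mathbb R^\ell\to\mathbb R^\ell$ such that $G+v(G)$ has law $h\gamma$, $\E|v(G)|^2\le2L$, and
\[
\E|v(G)-\OU_tv(G)|\le\Lambda\sqrt{2t}\qquad(t>0).
\]
\end{lemma}

\begin{proof}
Write the transport map from $\gamma$ to $h\gamma$ as $x+v(x)$. Then $v\in L^2(\gamma)$, and $\nabla v$ is symmetric with eigenvalues $\lambda_i>-1$. The change of variables formula reads
\[
\tfrac12|v|^2+\sum_i\big(\lambda_i-\log(1+\lambda_i)\big)=\log h(x+v)+\operatorname{div}v-x\cdot v.
\]
Integrate $\operatorname{div}v-x\cdot v$ by parts against smooth cutoffs that tend to one and whose gradients tend uniformly to zero. Since $\operatorname{div}v\ge-\ell$, Fatou's lemma shows that its Gaussian mean is at most zero. The left side thus has mean at most $L$. In particular $\E|v|^2\le2L$.

For $\lambda>-1$ we have $\lambda-\log(1+\lambda)\ge\frac14\min(\lambda^2,|\lambda|)$. So $S=\sum_i\min(\lambda_i^2,|\lambda_i|)$ has mean at most $4L$. The Hilbert--Schmidt norm satisfies $\|\nabla v\|_\HS\le\sqrt S+S$, whence $\E\|\nabla v\|_\HS\le\Lambda$.

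Now use the rotation argument of \citet{Pisier}. The vector $G_\vartheta=G\cos\vartheta+\xi\sin\vartheta$ and its derivative in $\vartheta$ are independent with law $\gamma$. Hence $\E|\frac{d}{d\vartheta}v(G_\vartheta)|\le\Lambda$. Integrate from $0$ to $\arccos(e^{-t})\le\sqrt{2t}$ and apply Jensen's inequality.
\end{proof}

\begin{proposition}[Sampling a smoothed density]\label{prop:smooth}
Let $\ell\ge2$, and let $h\le1/p$ be a probability density with respect to $\gamma$. For $\varepsilon,\kappa\in(0,1)$ and $\delta\in(0,1/2]$, put
\[
D=\Big\lceil\frac{2\Lambda^2\log(1/\delta)}{\varepsilon^2\delta}\Big\rceil,\qquad
\Xi=\frac{4L^2}{\delta^2\kappa\ell}\Big(\frac{36}{\kappa^2}\Big)^D.
\]
Some network on $[\ell]$ with fan-out at most $2\lceil\kappa\ell\rceil+1$ has a law within total variation $\varepsilon+\sqrt{2L\delta}+\Xi+\sqrt\Xi$ of $(\OU_{2\delta}h)\gamma$.
\end{proposition}

\begin{proof}
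\emph{Step 1: a polynomial displacement.} Apply Lemma~\ref{lem:transport} to $\OU_\delta h$, which is smooth, positive and at most $1/p$. With $\sigma^2=1-e^{-2\delta}\ge\delta$, the vector
\begin{equation}\label{eq:sample}
e^{-\delta}\big(G+v(G)\big)+\sigma\xi
\end{equation}
has law $(\OU_{2\delta}h)\gamma$. Put $t=\varepsilon^2\delta/(2\Lambda^2)$, and let $q$ be the part of $\OU_tv$ of Hermite degree at most $D$. Then $\E|q|^2\le2L$ and
\[
\E|v-q|\le\Lambda\sqrt{2t}+e^{-tD}\sqrt{2L}\le\varepsilon\sqrt\delta+\delta\sqrt{2L}.
\]
Two Gaussian laws with covariance $\sigma^2I$ and means $a,a'$ are within total variation $|a-a'|/\sigma$. Replacing $v$ by $q$ in \eqref{eq:sample} thus costs at most $\varepsilon+\sqrt{2L\delta}$.

\emph{Step 2: conditionally independent views of $G$.} Put $b=\lceil\kappa\ell\rceil$ and $\beta=b/\ell$. For each $j\in[\ell]$ take independent centered Gaussian sources of two kinds:
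\begin{itemize}
\item for each $B\subseteq[\ell]$ of size $b$, one of variance $\binom\ell b^{-1}$ with children $B\cup\{j\}$;
\item for each $B\subseteq[\ell]$ of size $2$, one of variance $\beta(1-\beta)/(\ell-1)$ with children $B$.
\end{itemize}
Let $G_j$ be the sum of the sources of the first kind. Let $R_{ij}$ be the sum of the sources of both kinds with $i\in B$. Node $i$ can compute $G_i$ and all $R_{ij}$. We have $\mathrm{Var}\,G_j=1$, $\mathrm{Var}\,R_{ij}=\beta(2-\beta)$ and $\mathrm{Cov}(G_j,R_{ij})=\beta$. For $i\ne i'$,
\[
\mathrm{Cov}(R_{ij},R_{i'j})=\frac{\beta(b-1)+\beta(1-\beta)}{\ell-1}=\beta^2.
\]
The residuals $R_{ij}-\beta G_j$ are therefore independent of each other and of $G$. So the vectors $H_i=(R_{ij})_j/\sqrt{\beta(2-\beta)}$ have law $\gamma$ and are independent given $G$. Each has coordinatewise correlation $\rho$ with $G$, where $\rho^2=\beta/(2-\beta)\ge\kappa/2$.

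\emph{Step 3: unbiased estimates.} Make the $b$ nodes with the largest $\E q_i^2$ children of all these sources, and let them compute $\hat q_i=q_i(G)$. Every other node has $\E q_i^2\le2L/b$. It computes
\[
\hat q_i=\sum_{r=0}^D\rho^{-r}q_i^{(r)}(H_i),
\]
where $q_i^{(r)}$ is the Hermite component of degree $r$. Then $\E[\hat q_i\mid G]=q_i(G)$ and $\E\hat q_i^2\le(2/\kappa)^D\E q_i^2$. Node $i$ outputs $e^{-\delta}(G_i+\hat q_i)+\sigma\xi_i$, where $\xi_i$ is a private source. The fan-out is at most $2b+1$.

\emph{Step 4: the estimation errors.} Put $\omega_i=e^{-\delta}(\hat q_i-q_i(G))/\sigma$. These variables are independent and centered given $G$. Each is a polynomial of degree at most $D$ in the sources, and it vanishes for the $b$ exceptional nodes. The sum of $(\E q_i^2)^2$ over the other nodes is at most $4L^2/b$. Hence
\[
\sum_i\E\omega_i^4\le9^D\delta^{-2}(2/\kappa)^{2D}\cdot\frac{4L^2}{b}\le\Xi.
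\]

Condition on $G$, and write $\Xi_G=\sum_i\E[\omega_i^4\mid G]$. Until the last sentence, expectations are conditional. Replacing every $\omega_i$ by $\bar\omega_i=\omega_i\one\{|\omega_i|\le1\}$ changes the vector with probability at most $\Xi_G$. Since $\omega_i$ is centered, $|\E\bar\omega_i|\le\E\omega_i^2$. Let $\bar\omega_i'$ be an independent copy. As $e^x\le1+x+x^2$ on $[-1,1]$, the $\chi^2$-divergence of the law of $\xi_i+\bar\omega_i$ from that of $\xi_i$ is
\[
\E e^{\bar\omega_i\bar\omega_i'}-1\le(\E\bar\omega_i)^2+(\E\bar\omega_i^2)^2\le2\E\omega_i^4.
\]
Relative entropy is at most the $\chi^2$-divergence and adds over independent coordinates. By Pinsker's inequality, the laws of $\xi+\omega$ and $\xi$ are within total variation $\Xi_G+\sqrt{\Xi_G}$. Averaging over $G$ gives at most $\Xi+\sqrt\Xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
It suffices to achieve error $2\varepsilon+o(1)$, uniformly over the models, and then rescale $\varepsilon$. Bounded $n$ is absorbed in the constant, since fan-out $n$ gives error zero. Put $\kappa=C_0\log\log n/\sqrt{\log n}$, with $C_0\ge1$ chosen below.

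Let $f\le1/p$ be the density of the selected noise law $\mu$ with respect to the product law $\pi$. Let $f=\sum_Af_A$ be its orthogonal Hoeffding decomposition, so that $\sum_A\|f_A\|_2^2\le1/p$. Put each node in a random set $C$ independently with probability $\kappa$. Since $a^2(1-\kappa)^a\le\kappa^{-2}$ for all $a\ge0$, Markov's inequality gives a choice of $C$ with
\begin{equation}\label{eq:correctors}
|C|\le3\kappa n,\qquad\sum_{A\cap C=\emptyset}|A|^2\|f_A\|_2^2\le\frac3{\kappa^2p}.
\end{equation}
Identify $C^c$ with $[\ell]$, where $\ell\ge n/2$ for large $n$. The density of $\mu_{C^c}$ is $g=\sum_{A\cap C=\emptyset}f_A\le1/p$.

Choose maps $\psi_i$ that push $\mathcal N(0,1)$ to $\pi_i$ and whose level sets are intervals. Let $\psi$ apply them coordinatewise, and put $h=g\circ\psi$. Let $K_i$ be the self-adjoint Markov operator of the pair $(\psi_i(W),\psi_i(W'))$, where $W,W'$ are standard normal with correlation $e^{-2\delta}$. The image of $(\OU_{2\delta}h)\gamma$ under $\psi$ has density $Kg$, where $K=\bigotimes_iK_i$.

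The variables $(W+W')/2$ and $(W-W')/2$ are independent. The first has variance at least $1/2$, and the second has variance at most $\delta$. Bounding the density of the first shows that $W,W'$ lie on opposite sides of a given point with probability at most $(2\sqrt2/3)\sqrt\delta\le\sqrt\delta$. So $K_i$ leaves any state with probability at most $2\sqrt\delta/\alpha$, and its spectrum lies in $[1-\zeta,1]$ for $\zeta=4\sqrt\delta/\alpha$.

Take $\delta=\varepsilon^2\alpha^2\kappa^2p/48$, so that $\zeta\le1$. The operator $K$ preserves each Hoeffding subspace, and $\|Kf_A-f_A\|_2\le\zeta|A|\,\|f_A\|_2$. By \eqref{eq:correctors}, $\|Kg-g\|_2\le\varepsilon$.

Apply Proposition~\ref{prop:smooth}. With implied constants depending only on $p,\varepsilon,\alpha$,
\[
D\log(36/\kappa^2)=O\big(\kappa^{-2}\log^2(1/\kappa)\big)=O(C_0^{-2}\log n).
\]
For large $C_0$ this is at most $\frac12\log n$, and then $\Xi\le n^{-1/2+o(1)}$. Also $\delta\to0$. Applying $\psi$ to the outputs gives a network on $C^c$ with fan-out $O(\kappa n)$, whose law is within $2\varepsilon+o(1)$ of $\mu_{C^c}$. Absolute continuity is automatic, because $\pi$ has full support. Lemmas~\ref{lem:complete} and~\ref{lem:reduce}(b) finish the proof.
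\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fanout}]
The upper bound is Theorem~\ref{thm:upper}. The star models of Theorem~\ref{thm:lower} are $\frac12$-balanced. The proof of part (a) rules out $F(n)=o(n/\log n)$ along any subsequence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
Repeat the proof of Theorem~\ref{thm:upper} with $C=\emptyset$ and $\psi_i=\operatorname{sign}$. Now $K$ flips the signs independently, each with the same probability, which is at most $\sqrt\delta$. By Peres's theorem \citep[Section~5.5]{ODonnell}, flipping fair signs independently with probability $\eta\le1/2$ changes any linear threshold function with probability $O(\sqrt\eta)$. Hence $\|Kf-f\|_1=O(\delta^{1/4}/p)$.

Choose $\delta$, depending only on $p$ and $\varepsilon$, so that this quantity and $\sqrt{2L\delta}$ are at most $\varepsilon$. Then $D$ is constant. For $\kappa=n^{-1/(2D+2)}$ we have $\Xi\to0$, the fan-out is $O(\kappa n)$, and the error is at most $3\varepsilon+o(1)$. Rescale $\varepsilon$.
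\end{proof}

\subsection{Proof of Theorem~\ref{thm:edges}}

\begin{proof}[Proof of (a)]
We use a chain-rule argument familiar from parallel repetition \citep{Raz}. Let $\pi$ and $\mu$ be the noise laws before and after selection, so that $\KL(\mu\,\|\,\pi)\le L$. Put $r=\lceil L/(2\varepsilon^2)\rceil\le L/\varepsilon^2$. Choose disjoint sets $B,D_1,\dots,D_r$ with $|B|=\lfloor n/2\rfloor$ and $|D_a|=\lfloor n/(2r)\rfloor\ge n/(4r)$. Since $\pi$ is a product, the chain rule and convexity give
\[
\sum_{a=1}^r\KL\big(\mu_{B\cup D_a}\,\|\,\mu_B\otimes\pi_{D_a}\big)\le L.
\]
By Pinsker's inequality, some $D=D_a$ has $\TV(\mu_{B\cup D},\mu_B\otimes\pi_D)\le\varepsilon$. Generate the latter law from one source for $B$ and one for $D$, and apply Lemmas~\ref{lem:complete} and~\ref{lem:reduce}(b). No node of $B$ is linked to a node of $D$, and $|B||D|\ge\binom n2/(4r)$.
\end{proof}

\begin{proof}[Proof of (b)]
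\emph{The selection.} Put
\[
m=\binom n2,\qquad r=\lfloor\log_2(1/p)\rfloor\ge L/2,\qquad \lambda=\lfloor(60\varepsilon)^{-2}\rfloor.
\]
Then $2\le\lambda\le m/2$. The noise $Y_i$ consists of independent uniform elements $Y^a_{ij}$ of $\mathbb Z_m$, one for each $j\ne i$ and each layer $a\in[r]$. A pair $\{i,j\}$ \emph{matches} in layer $a$ if $Y^a_{ij}+Y^a_{ji}\in\{1,\dots,\lambda\}$. Select the outcomes with at least $\lambda$ matches in every layer. Let $\mu$ be the selected law, and take $M$ from Lemma~\ref{lem:reduce}(a).

The number $S$ of matches in a layer is binomial with integer mean $\lambda$, which is also a median \citep{KB}. The acceptance probability is therefore at least $2^{-r}\ge p$. The variance $V$ of $S$ is at least $\lambda/2\ge1$, and its fourth central moment is at most $3V^2+V\le4V^2$. H\"older's inequality gives $\E|S-\lambda|\ge\sqrt V/2$. Hence
\begin{equation}\label{eq:excess}
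\E[S\mid S\ge\lambda]\ge\lambda+\E(S-\lambda)_+\ge\lambda+\sqrt\lambda/6\ge(1+10\varepsilon)\lambda.
\end{equation}

\emph{Matches on unlinked pairs.} Consider a network law $\nu$ with $\TV(\nu,\mu)\le\varepsilon$, in which a fraction $\theta$ of the pairs are unlinked. Let $N$ count the matches on unlinked pairs in all layers, and put $A=r\theta\lambda$. By symmetry and \eqref{eq:excess}, $\E_\mu N\ge(1+10\varepsilon)A$.

The network could create matches by distorting its marginals, so we discount overused symbols. Let $\nu^a_{ij}$ be the law of $Y^a_{ij}$ under $\nu$, and put
\[
c^a_{ij}(y)=1/\max\{1,m\,\nu^a_{ij}(y)\}.
\]
Let $N'\le N$ count the same matches with weights $c^a_{ij}(Y^a_{ij})\,c^a_{ji}(Y^a_{ji})$. Unlinked outputs are independent, and $c^a_{ij}\nu^a_{ij}\le1/m$ pointwise. Thus $\E_\nu N'\le A$.

Under $\mu$, each $Y^a_{ij}$ is uniform, and it stays uniform given that its pair matches. The uniform mean of $1-c^a_{ij}$ is at most $\sum_y(\nu^a_{ij}(y)-1/m)_+\le\varepsilon$. Consequently
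\begin{equation}\label{eq:below}
\E_\mu N'\ge(1-2\varepsilon)(1+10\varepsilon)A.
\end{equation}

\emph{Truncation.} Let $N_a$ be the contribution of layer $a$ to $N$. The layers are independent under $\mu$, and each is conditioned on an event of probability at least $1/2$. With unconditioned expectations on the right,
\[
\E_\mu e^N\le\prod_a\big(1+2(\E e^{N_a}-1)\big)\le\prod_a(\E e^{N_a})^2\le e^{2(e-1)A}\le e^{4A}.
\]
It follows that
\[
\E_\mu N'\le\E_\mu\min(N',5A)+\E_\mu e^{N-5A}\le A+5A\varepsilon+e^{-A}.
\]
If $A\ge\log(1/\varepsilon)$, the right side is at most $(1+6\varepsilon)A$. This contradicts \eqref{eq:below}, since $\varepsilon<1/10$. Hence
\[
\theta<\frac{\log(1/\varepsilon)}{r\lambda}\le14400\,\frac{\varepsilon^2\log(1/\varepsilon)}{L}.
\]
By Lemma~\ref{lem:reduce}(a), the same bound holds for the missing bidirected edges of any abstraction with error at most $\varepsilon$.
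\end{proof}

\end{document}
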